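# Anytime-Valid Conditional Risk Control without Independence or Density Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set used in a running system must be reliable in the round in which it is issued. Anytime-valid conformal risk control provides such a guarantee for i.i.d. data, while for dependent data it is unattainable without further knowledge. We show that an approximate model for the oracle thresholds is enough. Given such a model, we construct sets whose risk, conditional on the whole past and the present covariate, is at most $\alpha$ in every round with high probability. For a $d$-dimensional linear model, the sets lie between the oracle sets of levels $\alpha$ and $\alpha-\eta$ in all but $\tilde O(\alpha d^2/\eta^2)$ rounds of an infinite run, up to a numerical tolerance whose cost is logarithmic. No stationarity, mixing, moment or density condition is needed, and the covariates may react to earlier predictions. We prove that this bound is optimal up to logarithms. We also determine how much has to be modeled: about $\sqrt d$ risk levels are necessary and sufficient. With a model for the level $\alpha$ alone, every valid method can be forced to be vacuous for exponentially many rounds.

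## 1 Introduction

A prediction set $\mathcal C_\lambda(X)$ lists the plausible values of an outcome $Y$. The threshold $\lambda$ trades its size against its risk, such as the probability of missing $Y$. As calibration data $\mathcal D_n$ accumulate, the threshold is revised repeatedly. Hultberg et al. (2026) showed how to do this so that, for i.i.d. data and a bounded monotone loss $\ell$,

$$
\mathbb P\Big(\forall n:\ \mathbb E[\ell(\mathcal C_{\lambda_n}(X),Y)\mid\mathcal D_n]\le\alpha\Big)\ge1-\delta, \tag{1}
$$

with risks that approach $\alpha$ at the rate $\sqrt{n^{-1}\log\log n}$.

Systems that run for a long time seldom produce i.i.d. data. In a time series, the relevant risk is that of the next outcome given the past. In a feedback loop, the covariates also respond to the sets already issued. The guarantee (1) covers neither case, and its extension to distribution shift requires known importance weights. Hultberg et al. leave both time series and misspecified weights open.

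Some knowledge of the process is unavoidable. Under unrestricted shifts, bounded sets cannot control the risk of each round (Fang, 2026). Even for i.i.d. data, validity conditional on a continuous covariate forces uninformative sets (Vovk, 2012; Barber et al., 2021). The question is therefore how little needs to be known.

The proof of (1) examines the losses only at the *oracle threshold*, the smallest threshold with risk at most $\alpha$. This suggests modeling how oracle thresholds vary with the context, and nothing else. We obtain the following results.

1. From such a model we construct sets that control the conditional risk in every round and are nearly as small as the oracle sets in all but a bounded number of rounds (Theorem 4.1). The contexts are arbitrary, and the risk curves may have jumps and flat pieces. At any fixed tolerance, the average slack has the same iterated-logarithm order as for i.i.d. data.
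2. We apply this to linear models, including autoregressions with any innovation law, to smooth nonparametric models, and to unknown covariate shift. For linear models we also give a version based on convex programming.
3. We prove that the linear bound is optimal up to logarithms among all valid methods (Theorem 4.7). We also prove that a polynomial bound needs a model for about $\sqrt d$ risk levels (Theorem 4.8), which is the number our method uses.

## 2 Problem Formulation

In round $n=1,2,\dots$ we observe a context $X_n\in\mathcal X$, issue a prediction set, and then observe an outcome $Y_n$ in a standard Borel space. Let $\mathcal F_{n-1}$ be the information available when the set is issued. Thus $X_n$ is $\mathcal F_{n-1}$-measurable and $Y_n$ is $\mathcal F_n$-measurable. Nothing is assumed about how contexts are generated. They may contain past outcomes, control inputs and earlier prediction sets.

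### 2.1 Conditional Risk of a Prediction Set

For $\lambda\in\mathbb R$, let $L_n(\lambda)=\ell(\mathcal C_\lambda(X_n),Y_n)$. We assume that $L_n$ is nonincreasing, right-continuous and scaled to take values in $[0,1]$. The value $\lambda=\infty$ stands for an uninformative set with zero loss. The *conditional risk* and the *oracle threshold* of level $a$ are

$$
R_n(\lambda)=\mathbb E[L_n(\lambda)\mid\mathcal F_{n-1}],\qquad \hat\lambda_n(a)=\inf\{\lambda:R_n(\lambda)\le a\},
$$

computed with a regular conditional distribution. Fix $\alpha\in(0,1)$, and assume that $\hat\lambda_n(a)$ is finite for $a\in[\alpha/2,\alpha]$. Since $R_n$ is nonincreasing and right-continuous,

$$
R_n(\lambda)\le a\iff\lambda\ge\hat\lambda_n(a). \tag{2}
$$

In particular, $R_n(\hat\lambda_n(a))\le a\le R_n(\hat\lambda_n(a)^-)$, where the superscript denotes a left limit.

### 2.2 Models for the Oracle Thresholds

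A *model* is a class $\mathcal G$ of measurable functions $\mathcal X\to[-M,M]$. It is *exact at level $a$* if some fixed $g\in\mathcal G$ satisfies $\hat\lambda_n(a)=g(X_n)$ for all $n$, almost surely. The *linear model* consists of the functions $\theta^\top\phi(x)$ with $\theta\in\mathbb R^d$ and $\|\theta\|\le M$, for a known feature map with $\|\phi\|\le1$.

**Example 2.1.** If the loss curves are i.i.d. and no context is used, the oracle thresholds are constants. This is the setting of (1), with $d=1$ and $\phi\equiv1$.

**Example 2.2.** Let $Y_n=\vartheta^\top Z_n+\xi_n$, where $Z_n$ collects lagged outcomes and inputs. The innovation $\xi_n$ is independent of $\mathcal F_{n-1}$ and has an arbitrary fixed quantile function $Q$. Put $\nu_n=\sqrt{1+\|Z_n\|^2}$ and use the miscoverage loss of the set $(-\infty,\nu_n\lambda]$. Then

$$
\hat\lambda_n(a)=\big(Q(1-a)+\vartheta^\top Z_n\big)/\nu_n ,
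$$

which is linear in $\phi(X_n)=(1,Z_n)/\nu_n$. The system may be unstable or under feedback, and the innovations may be discrete or have no mean. Two such sets, one for each tail, give an interval. The oracle thresholds remain linear in quantile autoregression (Koenker & Xiao, 2006), where $\vartheta$ also depends on the level.

### 2.3 Validity and Tightness

**Definition 2.3.** A method with $\mathcal F_{n-1}$-measurable thresholds $\lambda_n$ achieves *anytime-valid conditional risk control* if

$$
\boxed{\ \mathbb P\big(\forall n:\ R_n(\lambda_n)\le\alpha\big)\ge1-\delta.\ } \tag{3}
$$

For $\eta\in(0,\alpha/2]$ and $\epsilon\in(0,M]$, round $n$ is *$(\eta,\epsilon)$-loose* if $\lambda_n\ge\hat\lambda_n(\alpha-\eta)+\epsilon$.

In a valid round that is not loose, the issued set lies between the oracle sets of levels $\alpha$ and $\alpha-\eta$, up to the tolerance $\epsilon$. This remains meaningful when the risk has jumps. We seek (3) with as few loose rounds as possible.

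Below, $C$ and $c$ denote positive absolute constants. The notation $\tilde O$ hides powers of the logarithms of $d$, $M/\epsilon$, $1/\eta$, $1/\delta$ and the horizon $T$.

## 3 Related Work

**Anytime-valid risk control.** Risk control at a fixed sample size is due to Bates et al. (2021) and Angelopoulos et al. (2024). Time-uniform guarantees for i.i.d. data are given by Xu et al. (2024), Scharfstein & Kuchibhotla (2026) and Hultberg et al. (2026). From the last paper we take the idea of applying concentration only at oracle thresholds and letting monotonicity do the rest.

**Prediction sets beyond i.i.d. data.** Gibbs & Candès (2021) control the long-run error frequency, and Fang (2026) controls running and rolling averages of conditional miscoverage. Liang et al. (2026) bound the cumulative coverage gap for independent data with drift. Chernozhukov et al. (2021) and He & Yang (2026) obtain approximate conditional coverage for time series. Antonov et al. (2026) audit a given quantile forecaster by betting. These guarantees differ from (3), which allows no error term and no exceptional rounds.

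**Finite-sample inference for conditional quantiles.** Inverting sign tests gives valid confidence sets without density assumptions (Chernozhukov et al., 2009; Coudin & Dufour, 2009; Dümbgen & Lüthi, 2022). The validity part of our theorem follows this principle. Our tests use comparison sets in the manner of Yatracos (1985) and of regression depth (Rousseeuw & Hubert, 1999). The new part is tightness. To our knowledge, no earlier result bounds the slack of such sets polynomially in the dimension without conditions on the density or the design.

**Confidence bounds under adaptive designs.** For conditional means with light-tailed noise, the number of uncertain rounds is studied in "knows what it knows" learning (Strehl & Littman, 2007; Li et al., 2008) and through the eluder dimension (Russo & Van Roy, 2013). We use the counting argument of Russo and Van Roy, with weights in the spirit of Agarwal et al. (2023). Those results do not apply directly, because a threshold affects our observations through an unknown risk curve that changes with the context and may be flat.

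## 4 Main Results

We give the general construction first, followed by its consequences and the lower bounds. All proofs are in Appendix B.

### 4.1 Anytime-Valid Conditional Risk Control

**Intuition.** Past losses can show that a candidate threshold function had nearly the right *risk*. Extrapolating to a new context requires knowing that it had nearly the right *values*. A lower bound on the slope of the risk curve would connect the two, but at any given level the curve may be flat. A monotone curve, however, cannot be flat at most of its levels. We therefore track many levels just below $\alpha$ and issue the smallest of their upper confidence bounds. Each bound is valid, and most levels are well behaved in any one round, although we do not know which.

The size of a model is measured by its cardinality, after discretization, and by a weighted eluder dimension $\dim_\epsilon(\mathcal G)$. This is the largest $k$ for which there are $g^*,f_1,\dots,f_k\in\mathcal G$, contexts $x_i$ and scales $s_i\ge\epsilon/4$ such that, for all $i\le k$,

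$$
|f_i(x_i)-g^*(x_i)|\ge s_i,\qquad \sum_{t<i}\frac{(f_i(x_t)-g^*(x_t))^2}{s_t^2}\le1 . \tag{4}
$$

Fix $\eta$, $\epsilon$ and a number $E\ge\max\{1,\dim_\epsilon(\mathcal G)\}$. Set

$$
\kappa=\log(1+8M/\epsilon),\quad r=\lceil17\sqrt E\rceil,\quad m=\lceil18r\kappa\rceil,\quad \zeta=\eta/m,\quad \sigma=\epsilon/m,
$$

and $a_j=\alpha-j\zeta$ for $0\le j\le m$. We say that $\mathcal G$ *fits* the realized sequence if there are $g_0,\dots,g_{m-1}\in\mathcal G$ with

$$
\hat\lambda_n(a_j)-\sigma\ \le\ g_j(X_n)\ \le\ \hat\lambda_n(a_{j+1})+\sigma\qquad\text{for all }n\text{ and }j. \tag{5}
$$

This allows errors in both the level and the threshold, and the $g_j$ may be chosen in hindsight. If a model is exact at $a_0,\dots,a_{m-1}$, then any $\sigma$-net of it in the supremum norm fits. Passing to a subset does not increase $\dim_\epsilon$, so we state the method for finite $\mathcal G$.

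Define

$$
h=\log\frac{4m^2|\mathcal G|^2}{\delta},\qquad b(N)=\min_{1\le i\le m}\Big\{\frac{i\zeta N}{8}+\frac{8\alpha h}{i\zeta}\Big\},
$$

and let $A_n(g,g')=\{t\le n:g(X_t)>g'(X_t)+3\sigma\}$ be the rounds in which $g$ lies clearly above $g'$.

For $0\le j<m$, start with $\mathcal G_{1,j}=\mathcal G$. After round $n$, let $\mathcal G_{n+1,j}$ consist of those $g\in\mathcal G_{n,j}$ that satisfy, for every $g'\in\mathcal G$,

$$
\begin{aligned}
\sum_{t\in A_n(g,g')}\big(a_{j+1}-L_t(g(X_t)-2\sigma)\big)&\le b(|A_n(g,g')|),\\
\sum_{t\in A_n(g',g)}\big(L_t(g(X_t)+2\sigma)-a_j\big)&\le b(|A_n(g',g)|).
\end{aligned} \tag{6}
$$

A candidate is thus discarded if its losses are too small where it lies above a competitor, or too large where it lies below one. Let $l_{n,j}$ and $u_{n,j}$ be the minimum and maximum of $g(X_n)$ over $\mathcal G_{n,j}$, and issue

$$
\boxed{\ \lambda_n=\min_j u_{n,j}+\sigma.\ } \tag{7}
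$$

Call round $n$ *certified* if $\min_ju_{n,j}\le\max_jl_{n,j}+\epsilon/2$. This can be checked before $Y_n$ is seen. If some $\mathcal G_{n,j}$ is empty, we set $\lambda_n=\infty$ and do not certify the round.

**Theorem 4.1.** *For every process as in Section 2, there is an event of probability at least $1-\delta$ on which the following holds whenever $\mathcal G$ fits.*

1. *$R_n(\lambda_n)\le\alpha$ for all $n$.*
2. *No certified round is $(\eta,\epsilon)$-loose.*
3. *The number of uncertified rounds in the entire infinite sequence is at most*

$$
N^*=C\,\frac{\alpha\,E\,h}{\eta^2}\,\kappa^2\log r .
$$

The bound $N^*$ depends only on the model and on the chosen parameters. It involves no density, moment, mixing coefficient or design matrix. Combining copies of the method removes the need to choose $\eta$ and $\epsilon$.

**Corollary 4.2.** *Let a model be totally bounded in the supremum norm, have finite $\dim_\epsilon$ for all $\epsilon$, and be exact at all levels in $[\alpha/2,\alpha]$. There is a single method for which, with probability at least $1-\delta$, we have $R_n(\lambda_n)\le\alpha$ for all $n$ and*

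$$
\frac1T\sum_{n\le T}\big(\alpha-R_n(\lambda_n-\epsilon)\big)_+\le C\kappa\sqrt{\frac{\alpha E\log r\,\big(h+\log(1+\log_2T)\big)}{T}} \tag{8}
$$

*for all $T$ and all $\epsilon\in\{M/2,M/4,\dots\}$. Here $\kappa,E,r$ are the values for $\epsilon$, and $h$ is computed for a $\sigma$-net. If the curves $R_n$ share a modulus of continuity, then $R_n(\lambda_n)\to\alpha$ on the same event.*

### 4.2 Linear and Smooth Models

**Corollary 4.3.** *For the linear model one can take $E=13d\kappa$, so that $m=O(\sqrt d\,\kappa^{3/2})$. If the model is exact at $a_0,\dots,a_{m-1}$, then Theorem 4.1, applied to a $\sigma$-net, gives (3) with*

$$
N^*=\tilde O(\alpha d^2/\eta^2).
$$

*If it is exact on $[\alpha/2,\alpha]$, the right side of (8) is $\tilde O(d\sqrt{\alpha/T})$.*

For instance, suppose that in Example 2.2 the innovations have a bounded density and $\|Z_n\|$ grows at most polynomially. The Lipschitz constant of $R_n$ then grows at most polynomially. Choosing $\epsilon$ polynomially small in (8) shows that the average of $\alpha-R_n(\lambda_n)$ itself is $\tilde O(d\sqrt{\alpha/T})$.

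The model need not be parametric.

**Corollary 4.4.** *Suppose that $\hat\lambda_n(a)=f_a(z(X_n))$ for all $a\in[\alpha/2,\alpha]$, where $z:\mathcal X\to[0,1]^p$ is known and each $f_a$ lies in the unit ball of the Hölder space $C^\beta$. For $\epsilon\le1$, there is a method that, with probability at least $1-\delta$, is valid in all rounds and has $\tilde O(\epsilon^{-p/\beta}\eta^{-2})$ loose rounds. If all $R_n$ are $\Gamma$-Lipschitz, there is a method that, with the same probability, is valid in all rounds and satisfies*

$$
\frac1T\sum_{n\le T}\big(\alpha-R_n(\lambda_n)\big)=\tilde O\big(T^{-\beta/(2\beta+p)}\big).
$$

*The constants depend only on $p,\beta,\alpha$ and, in the last bound, $\Gamma$.*

This is the classical exponent of nonparametric regression, here without a lower bound on any density and without recurrence of the contexts.

A net of the linear model has exponential size. It can be avoided at the cost of one factor of $d$. Let $\Theta$ be a compact convex subset of the ball of radius $M$. Write $\phi_n=\phi(X_n)$, take $E=13d\kappa$, and set

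$$
\tau=\frac{\zeta r}{768E},\qquad h'=\log\frac{2m}\delta+d\log\Big(1+\frac{8M}{\tau\epsilon}\Big),\qquad b'(N)=\tau N+\frac{h'}\tau .
$$

Start with $\Theta_{1,j}=\Theta$. Let $[l_{n,j},u_{n,j}]$ be the range of $\theta^\top\phi_n$ over $\Theta_{n,j}$, and let $W_{n,j}$ be its width. Define $\lambda_n$ and certification as before. After a certified round, change nothing. After an uncertified round, let $U_n$ be the set of uncertified rounds up to and including $n$, and put

$$
\begin{aligned}
J_{n,j}(\theta)&=\sum_{t\in U_n}\frac1{W_{t,j}}\int_0^{\theta^\top\phi_t}\big(a_j-L_t(\lambda)\big)\,d\lambda,\\
\Theta_{n+1,j}&=\Big\{\theta\in\Theta_{n,j}:J_{n,j}(\theta)\le\min_{\Theta_{n,j}}J_{n,j}+b'(|U_n|)\Big\}.
\end{aligned} \tag{9}
$$

The integrated loss, also used by Blot et al. (2025), is convex in $\theta$. Hence all these sets are convex, compact and nonempty.

**Theorem 4.5.** *Suppose that the linear model is exact at $a_0,\dots,a_{m-1}$, with parameters in $\Theta$. With probability at least $1-\delta$, the method (9) satisfies statements 1 and 2 of Theorem 4.1 and has at most $8E+h'/\tau^2=\tilde O(d^3/\eta^2)$ uncertified rounds.*

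Only uncertified rounds are stored. For the miscoverage loss, $J_{n,j}$ is a weighted pinball loss up to a constant. If $\Theta$ is a cube, each round then requires at most $3m$ linear programs with $O(d+|U_n|)$ variables and constraints.

### 4.3 Risk Control under Unknown Covariate Shift

Let the pairs $(X_n,Y_n)$ be i.i.d. with covariate law $P_X$, conditional risk $R(\lambda\mid x)$ and oracle thresholds $\hat\lambda(a\mid x)$. Write $\lambda_n(x)$ for the threshold (7) that would be issued in round $n$ at context $x$.

**Corollary 4.6.** *Suppose that fixed $g_0,\dots,g_{m-1}\in\mathcal G$ satisfy (5) at every $x\in\mathcal X$. With probability at least $1-2\delta$, we have $R(\lambda_n(x)\mid x)\le\alpha$ for all $n$ and $x$, and*

$$
P_X\big\{x:\lambda_n(x)\ge\hat\lambda(\alpha-\eta\mid x)+\epsilon\big\}\le\frac{2\big(N^*+\log(1/\delta)\big)}{n}\qquad\text{for all }n .
$$

The risk is therefore at most $\alpha$ under all covariate shifts at once, without importance weights. If the likelihood ratio of a shift is bounded, the last inequality carries over to it after multiplication by that bound.

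### 4.4 Optimality

Both lower bounds concern the linear model with $d\ge2$, $M=4$ and $\phi(x)=x$ on the unit ball, the loss $L_n(\lambda)=\mathbf 1\{Y_n>\lambda\}$, and $\delta\le1/10$. They apply to every method, deterministic or randomized, that chooses $\lambda_n$ from past observations and the present context.

**Theorem 4.7 (Optimality of the rate).** *Let $\alpha\le1/2$, $\eta\le c\alpha$ and $\epsilon\le\eta/(\alpha\sqrt d)$. Suppose that a method satisfies (3) for every process for which the model is exact on $[\alpha/2,\alpha]$. Then there is such a process, with i.i.d. pairs $(X_n,Y_n)$, on which, with probability at least $1/3$, at least a tenth of the first $\lfloor c\alpha d^2/\eta^2\rfloor$ rounds are $(\eta,\epsilon)$-loose.*

Thus Corollary 4.3 has the right dependence on $\alpha$, $d$ and $\eta$, up to logarithms. A related cost of adaptive designs in least-squares regression was found by Lattimore (2023).

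Validity alone needs a model only at the level $\alpha$, which is the usual assumption in quantile regression. Tightness needs many more levels.

**Theorem 4.8 (Number of modeled levels).** *Let $\mathcal A\subset(0,1)$ be any set of $k$ levels that contains $\alpha$. Suppose that a method satisfies (3) for every process for which the model is exact at the levels in $\mathcal A$. Then there is such a process on which, with probability at least $3/4$, we have $R_n(\lambda_n-\tfrac12)=0$ in at least half of the first*

$$
\big\lfloor\exp\big((d-1)/(256k^2)\big)\big\rfloor
$$

*rounds. These rounds are $(\eta,\epsilon)$-loose for all $\eta\le\alpha/2$ and $\epsilon\le1/2$.*

For fixed $\eta$ and $\epsilon\le1/2$, a number of loose rounds polynomial in $d$ therefore requires $k=\Omega(\sqrt{d/\log d})$ levels. Corollary 4.3 achieves it with $O(\sqrt d)$ levels. The proof uses nearly orthogonal contexts, a device from lower bounds for misspecified linear bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020).

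## 5 Conclusion

A model for the oracle thresholds can replace independence in anytime-valid risk control. It yields a guarantee conditional on the past and the present context, and tightness then follows without regularity of the risk curves. For linear models, we determined both the number of loose rounds and the number of levels that must be modeled, up to logarithms.

The guarantees depend on the model being accurate in the sense of (5), including the bound $M$, and tightness holds up to a tolerance. For these reasons they do not subsume the model-free i.i.d. result (1). Our constants are large, and we have not tested the methods numerically. It remains open whether a computationally efficient method can reach $d^2$ in place of $d^3$.

## A Background: Concentration and Eluder Dimension

We use three standard facts. For the first two, see Howard et al. (2020).

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
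- **Hoeffding's lemma.** A centered variable $D$ with values in an interval of length $1$ satisfies $\mathbb Ee^{tD}\le e^{t^2/8}$ for all real $t$.
- **Nets.** Any subset of the ball of radius $M$ in $\mathbb R^d$ contains an $s$-net with at most $(1+2M/s)^d$ points.

The parameters of Section 4.1 satisfy

$$
\kappa>2,\qquad r^2\ge289E,\qquad \sigma\le\frac{\epsilon}{36r},\qquad \zeta r\ge\frac{\eta}{19\kappa}. \tag{10}
$$

The next two lemmas are weighted forms of arguments of Russo & Van Roy (2013).

**Lemma A.1.** *Suppose that a sequence of length $N$ satisfies (4) with the bound $1$ replaced by $K\ge0$. Then $N\le(K+1)\dim_\epsilon(\mathcal G)$.*

*Proof.* Distribute the indices, in order, among $\lfloor K\rfloor+1$ lists. When $i$ arrives, split the sum in (4) according to the lists. The parts add up to at most $K$, so one of them is at most $1$. Append $i$ to that list. Every list then satisfies (4), and so has length at most $\dim_\epsilon(\mathcal G)$. ∎

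**Lemma A.2.** *The linear model satisfies $\dim_\epsilon\le13d\kappa$.*

*Proof.* Take a sequence of length $k$ as in (4), with parameters $\theta^*,\theta_1,\dots,\theta_k$. Put

$$
v_i=\frac{\theta_i-\theta^*}{2M},\qquad \psi_i=\frac{2M\phi(x_i)}{s_i},\qquad V_i=I+\sum_{t<i}\psi_t\psi_t^\top .
$$

Then $v_i^\top V_iv_i\le2$ and $|v_i^\top\psi_i|\ge1$. By Cauchy–Schwarz, $\psi_i^\top V_i^{-1}\psi_i\ge1/2$, so $\det V_{i+1}\ge\frac32\det V_i$.

Let $y=k/d$. Since $\|\psi_i\|\le8M/\epsilon\le e^\kappa$, we have

$$
(3/2)^k\le\det V_{k+1}\le\big(\operatorname{tr}V_{k+1}/d\big)^d\le\big((1+y)e^{2\kappa}\big)^d .
$$

Hence $y\log\frac32\le\log(1+y)+2\kappa\le y/5+1+2\kappa$. As $\kappa>2$, this gives $y\le13\kappa$. ∎

## B Derivations

### B.1 Two Deterministic Lemmas

The first lemma takes the place of a density assumption. Its proof is a discrete form of the rising-sun argument for the Hardy–Littlewood maximal inequality, applied on a logarithmic scale.

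**Lemma B.1 (Most levels are regular).** *For $0\le j<m$, let $y_j\in[l_j,u_j]\subseteq[-M,M]$ and $W_j=u_j-l_j$. Suppose that $y_j\le y_k+2\sigma$ whenever $j\le k$, and that $\min_ju_j>\max_jl_j+\epsilon/2$. Call $j$ regular if $r\le j<m-r$ and*

$$
|y_{j\pm i}-y_j|+3\sigma\le\frac{3i}{r}W_j\qquad\text{for }1\le i\le r. \tag{11}
$$

*Then $W_j>\epsilon/2$ for all $j$, and at least $m/2$ indices are regular.*

*Proof.* Let $x_0=\max_jl_j$. Every interval $[l_j,u_j]$ contains $x_0$ and extends beyond $x_0+\epsilon/2$. Thus $W_j>\epsilon/2$ and $|y_j-x_0|\le W_j$.

The sequence $\bar y_j=\max_{k\le j}y_k$ is nondecreasing and satisfies $y_j\le\bar y_j\le y_j+2\sigma$. Define

$$
w(x)=\frac\epsilon4+|x-x_0|,\qquad F(x)=\int_{x_0}^x\frac{ds}{w(s)} .
$$

By (10), $w(\bar y_j)\le\epsilon/4+W_j+2\sigma\le2W_j$. The function $F$ is increasing, with $|F|\le\kappa$ on $[-M,M]$. Since $w$ is $1$-Lipschitz,

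$$
|F(x')-F(x)|\ge\log\big(1+|x'-x|/w(x)\big).
$$

Call $j$ *bad* if it has a witness $k$ with $1\le|k-j|\le r$ and $|\bar y_k-\bar y_j|>|k-j|\,w(\bar y_j)/r$. For such a pair,

$$
|F(\bar y_k)-F(\bar y_j)|\ge\log\Big(1+\frac{|k-j|}r\Big)\ge\frac{|k-j|}{2r}.
$$

Consider the indices with a witness to their right. Let $j_1$ be the smallest of them, with witness $k_1>j_1$. Let $j_2$ be the smallest of them with $j_2\ge k_1$, and continue in this way. The disjoint intervals $[j_s,k_s)$ cover all such indices, and

$$
\sum_s(k_s-j_s)\le2r\sum_s\big(F(\bar y_{k_s})-F(\bar y_{j_s})\big)\le4r\kappa .
$$

The same bound holds for witnesses to the left. So at most $8r\kappa+2r\le9r\kappa\le m/2$ indices are bad or lie outside $[r,m-r)$. Every other $j$ satisfies, for $1\le i\le r$,

$$
|y_{j\pm i}-y_j|+3\sigma\le|\bar y_{j\pm i}-\bar y_j|+5\sigma\le\frac{2i}rW_j+\frac{W_j}r ,
$$

because $5\sigma<\epsilon/(2r)$ by (10). This implies (11). ∎

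The second lemma serves both methods. Suppose that the candidate sets $\mathcal G_{n,j}\subseteq\mathcal G$ decrease in $n$ and that their extreme values at $X_n$ are attained. Suppose also that they contain functions $g_j$, not depending on $n$, with $g_j(X_n)\le g_k(X_n)+2\sigma$ for $j\le k$. Then Lemma B.1 applies in each uncertified round, with $y_j=g_j(X_n)$ and $W_{n,j}=u_{n,j}-l_{n,j}$.

Fix a finite horizon. Let $N$ be the number of uncertified rounds up to it, and let $I_j$ be the set of those in which $j$ is regular. For $t\in I_j$, write

$$
\Delta_{t,j}(g)=\frac{g(X_t)-g_j(X_t)}{W_{t,j}} .
$$

Since the sets decrease, $|\Delta_{t,j}(g)|\le1$ whenever $g\in\mathcal G_{n,j}$ and $t\le n$.

**Lemma B.2 (Counting).** *Suppose that, for some $K\ge0$ and all $j$, $n\in I_j$ and $g\in\mathcal G_{n,j}$,*

$$
\sum_{t\in I_j,\ t<n}\Delta_{t,j}(g)^2\le K+\frac{36|I_j|}{r^2}. \tag{12}
$$

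*Then $N\le4E(4K+1)$.*

*Proof.* For $n\in I_j$, put $s_n=W_{n,j}/2>\epsilon/4$. One endpoint of $[l_{n,j},u_{n,j}]$ is at distance at least $s_n$ from $g_j(X_n)$. Let $f_n\in\mathcal G_{n,j}$ attain it. Lemma A.1 with $g^*=g_j$, followed by (10), gives

$$
|I_j|\le E\Big(4K+\frac{144|I_j|}{r^2}+1\Big)\le E(4K+1)+\frac{|I_j|}2 .
$$

Hence $|I_j|\le2E(4K+1)$ for every $j$. By Lemma B.1, $\sum_j|I_j|\ge Nm/2$, and the claim follows. ∎

### B.2 Proof of Theorem 4.1

Write $q_{t,k}=\hat\lambda_t(a_k)$, which is $\mathcal F_{t-1}$-measurable.

**Step 1: Concentration at the oracle thresholds.** Let $V\in[0,1]$ have mean $\mu$, and let $0<a\le\alpha$ and $0<s\le1$. By convexity, $\mathbb Ee^{\pm sV}\le1+\mu(e^{\pm s}-1)$. Also $e^{\pm s}-1\le\pm s+s^2$. Therefore

$$
\mathbb Ee^{s(V-a)}\le e^{\alpha s^2}\ \text{ if }\mu\le a,\qquad \mathbb Ee^{s(a-V)}\le e^{\alpha s^2}\ \text{ if }\mu\ge a .
$$

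By (2), these bounds apply, conditionally on $\mathcal F_{t-1}$ and with $a=a_k$, to $L_t(q_{t,k})$ and $L_t(q_{t,k}^-)$ respectively. Whether $t$ belongs to $A_n(g,g')$ is determined by $\mathcal F_{t-1}$. Thus

$$
\exp\Big(s\sum_{t\in A_n(g,g')}\big(L_t(q_{t,k})-a_k\big)-\alpha s^2|A_n(g,g')|\Big)
$$

is a supermartingale, and so is its counterpart with $a_k-L_t(q_{t,k}^-)$.

Apply Ville's inequality with $x=h$ to both, for all $g,g'$, all $0\le k\le m$ and all $s=i\zeta/(8\alpha)$ with $1\le i\le m$. There are at most $4m^2|\mathcal G|^2$ processes. With probability at least $1-\delta$, every set $A=A_n(g,g')$ and every $k$ therefore satisfy

$$
\sum_{t\in A}\big(L_t(q_{t,k})-a_k\big)\le b(|A|),\qquad \sum_{t\in A}\big(a_k-L_t(q_{t,k}^-)\big)\le b(|A|). \tag{13}
$$

This step has not used the fit. From now on, assume (13) and (5).

**Step 2: Validity.** By (5), $g_j(X_t)-2\sigma<q_{t,j+1}$ and $g_j(X_t)+2\sigma\ge q_{t,j}$. Hence

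$$
L_t(g_j(X_t)-2\sigma)\ge L_t(q_{t,j+1}^-),\qquad L_t(g_j(X_t)+2\sigma)\le L_t(q_{t,j}).
$$

By (13), $g_j$ always passes (6), so $l_{n,j}\le g_j(X_n)\le u_{n,j}$. It follows that

$$
\lambda_n\ge\min_jg_j(X_n)+\sigma\ge q_{n,0},
$$

which is statement 1. In a certified round,

$$
\lambda_n\le\max_jg_j(X_n)+\epsilon/2+\sigma\le q_{n,m}+\epsilon/2+2\sigma<q_{n,m}+\epsilon,
$$

which is statement 2.

**Step 3: Survivors rarely cross other levels.** Let $g\in\mathcal G_{n+1,j}$ and $i\ge2$.

Suppose first that $k=j+i<m$, and let $A=A_n(g,g_k)$. For $t\in A$ we have $g(X_t)-2\sigma>g_k(X_t)+\sigma\ge q_{t,k}$, so $L_t(g(X_t)-2\sigma)\le L_t(q_{t,k})$. Adding the first inequalities of (6) and (13) gives

$$
(a_{j+1}-a_k)|A|\le2b(|A|).
$$

Suppose next that $k=j-i\ge0$, and let $A=A_n(g_k,g)$. For $t\in A$ we have $g(X_t)+2\sigma<g_k(X_t)-\sigma\le q_{t,k+1}$, so $L_t(g(X_t)+2\sigma)\ge L_t(q_{t,k+1}^-)$. Adding the second inequalities of (6) and (13), the latter at level $k+1$, gives

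$$
(a_{k+1}-a_j)|A|\le2b(|A|).
$$

In both cases the difference of levels is $(i-1)\zeta\ge i\zeta/2$. Using the $i$th term in the definition of $b$, we obtain $i\zeta|A|/2\le i\zeta|A|/4+16\alpha h/(i\zeta)$. That is,

$$
|A|\le\frac{64\alpha h}{(i\zeta)^2}. \tag{14}
$$

**Step 4: Counting.** For $j<k$, (5) gives $g_j(X_t)\le q_{t,k}+\sigma\le g_k(X_t)+2\sigma$. We are thus in the setting of Lemma B.2.

Let $n\in I_j$ and $g\in\mathcal G_{n,j}$, and consider $t\in I_j$ with $t<n$. If $|\Delta_{t,j}(g)|>3i/r$ for some $2\le i\le r$, then (11) places $t$ in $A_{n-1}(g,g_{j+i})$ or in $A_{n-1}(g_{j-i},g)$. By (14), at most $128\alpha h/(i\zeta)^2$ rounds $t$ have this property.

Rounds with $|\Delta_{t,j}(g)|\le6/r$ contribute at most $36|I_j|/r^2$ to the sum in (12). Since $|\Delta_{t,j}(g)|\le1$, every other round satisfies $3i/r<|\Delta_{t,j}(g)|\le6i/r$ for a power of two $i\in[2,r]$. Each such $i$ contributes at most

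$$
\Big(\frac{6i}r\Big)^2\frac{128\alpha h}{(i\zeta)^2}=\frac{4608\,\alpha h}{(\zeta r)^2}.
$$

Hence (12) holds with $K=4608\,\alpha h\log_2r/(\zeta r)^2$. Lemma B.2 and (10) give $N\le C\alpha Eh\kappa^2\log r/\eta^2$, where the term $4E$ is absorbed because $\alpha/\eta^2\ge1$. The horizon was arbitrary, so statement 3 follows. ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 4.2.** For integers $k,l\ge1$, run a copy of the method with $\eta_k=\alpha2^{-k}$, tolerance $M2^{-l}$ and error probability $\delta/(k(k+1)l(l+1))$. Each copy uses a $\sigma$-net, chosen to depend only on $l$. In round $n$, issue the smallest threshold among the copies with $k,l\le n$. With probability at least $1-\delta$, the conclusions of Theorem 4.1 hold for all copies, and the minimum is then valid.

Fix $\epsilon=M2^{-l}$ and let $\gamma_n=(\alpha-R_n(\lambda_n-\epsilon))_+$. By (2), $\gamma_n\ge\eta_k$ implies that round $n$ is $(\eta_k,\epsilon)$-loose. So either copy $(k,l)$ does not certify it, or $n<\max\{k,l\}$. Since $l(l+1)\le m^2$ and $\max\{k,l\}\le\alpha\kappa^2/\eta_k^2$,

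$$
\#\{n:\gamma_n\ge\eta_k\}\le\frac{B\,(h+\log(k+1))}{\eta_k^2},\qquad B=C\alpha E\kappa^2\log r,
$$

where we take $C\ge1$. In particular $\gamma_n\to0$ for every $l$, which proves the last assertion.

For every integer $k^*\ge0$, with $\eta_0=\alpha$,

$$
\gamma_n\le\eta_{k^*}+\sum_{k=1}^{k^*}\eta_k\mathbf 1\{\gamma_n\ge\eta_k\}. \tag{15}
$$

Summing over $n$ gives

$$
\sum_{n\le T}\gamma_n\le T\eta_{k^*}+\frac{2B\,(h+\log(k^*+1))}{\eta_{k^*}} .
$$

Let $\bar\eta=\sqrt{B(h+\log(1+\log_2T))/T}$. If $\bar\eta>\alpha$, then (8) is trivial. Otherwise take the largest $k^*$ with $\eta_{k^*}\ge\bar\eta$. Then $k^*\le\log_2T$ and $\eta_{k^*}<2\bar\eta$, so the sum is at most $4T\bar\eta$. ∎

**Proof of Corollary 4.3.** Use Lemma A.2 and a $\sigma$-net of the parameter ball. Then $\log|\mathcal G|\le d\log(1+2Mm/\epsilon)$, so both $E$ and $h$ are $\tilde O(d)$. ∎

**Proof of Corollary 4.4.** Divide $[0,1]^p$ into cubes of side $\rho$. On each cube, $f_a$ is within $O(\rho^\beta)$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$. These polynomials lie in a linear model whose $d$ and $M\ge1$ depend only on $p$ and $\beta$. This model and $\epsilon$ determine $m$ and $\sigma$.

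Choose $\rho$ so that the approximation error is at most $\sigma/2$, which requires $O(\sigma^{-p/\beta})$ cubes. On each cube, a $\sigma/2$-net of the linear model satisfies (5). Run the method separately on each cube, dividing $\delta$ equally. Membership of round $t$ in a cube is $\mathcal F_{t-1}$-measurable, so the proof of Theorem 4.1 holds with all sums restricted to that cube. Summing over cubes proves the first claim.

For the second, combine copies with $\eta=\epsilon=\eta_k$ as in the proof of Corollary 4.2. Outside $\tilde O(\eta_k^{-2-p/\beta})$ rounds, we have $\alpha-R_n(\lambda_n)<(1+\Gamma)\eta_k$. Apply (15) to $(\alpha-R_n(\lambda_n))/(1+\Gamma)$. The total slack is $\tilde O(T\eta_{k^*}+\eta_{k^*}^{-1-p/\beta})$. Now choose $\eta_{k^*}$ of order $T^{-\beta/(2\beta+p)}$. ∎

**Proof of Corollary 4.6.** On the event (13), each $g_j$ survives forever, so Step 2 gives validity at every $x$.

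Let $\mu_n$ be the $P_X$-probability of the contexts that would be uncertified in round $n$. Let $\chi_n$ indicate that round $n$ is uncertified. Given the first $n-1$ pairs, $e^{-\chi_n}$ has mean $1-(1-e^{-1})\mu_n\le e^{-\mu_n/2}$. By Ville's inequality, with probability at least $1-\delta$,

$$
\sum_{t\le n}\mu_t\le2\sum_{t\le n}\chi_t+2\log(1/\delta)\qquad\text{for all }n.
$$

On (13), the candidate sets are nonempty and decreasing, so $\mu_n$ is nonincreasing. On both events, therefore, $n\mu_n\le2(N^*+\log(1/\delta))$. By Step 2, certified contexts are not loose. ∎

### B.4 Proof of Theorem 4.5

Let $\theta_j\in\Theta$ satisfy $\theta_j^\top\phi_t=q_{t,j}$ for all $t$.

**Concentration.** In an uncertified round $t$, let $\pi_{t,j}$ be the projection onto $[l_{t,j},u_{t,j}]$ and set

$$
D_{t,j}(\theta)=\frac1{W_{t,j}}\int_{\pi_{t,j}(q_{t,j})}^{\pi_{t,j}(\theta^\top\phi_t)}\big(R_t(\lambda)-L_t(\lambda)\big)\,d\lambda .
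$$

Given $\mathcal F_{t-1}$, this variable is centered and lies in an interval of length at most $1$. It is $(2/\epsilon)$-Lipschitz in $\theta$, since $W_{t,j}>\epsilon/2$. Certification of round $t$ is determined by $\mathcal F_{t-1}$.

Apply Hoeffding's lemma and Ville's inequality for both signs, all $j$, and all points of a $\tau\epsilon/4$-net of $\Theta$. With probability at least $1-\delta$, at all these points and for all $n$,

$$
\Big|\sum_{t\in U_n}D_{t,j}(\theta)\Big|\le\frac{\tau|U_n|}8+\frac{h'}\tau .
$$

Passing to an arbitrary $\theta\in\Theta$ adds at most $\tau|U_n|/2$. On this event, the sum is therefore at most $b'(|U_n|)$ in absolute value for all $n$, $j$ and $\theta$.

**Validity.** Put

$$
G_{t,j}(\theta)=\frac1{W_{t,j}}\int_{q_{t,j}}^{\theta^\top\phi_t}\big(a_j-R_t(\lambda)\big)\,d\lambda ,
$$

which is nonnegative by (2). Assume inductively that $\theta_j\in\Theta_{n,j}$, and let round $n$ be uncertified. For $\theta\in\Theta_{n,j}$, the projections have no effect in rounds $t\in U_n$. Hence

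$$
J_{n,j}(\theta)-J_{n,j}(\theta_j)=\sum_{t\in U_n}G_{t,j}(\theta)+\sum_{t\in U_n}D_{t,j}(\theta).
$$

The right side is at least $-b'(|U_n|)$, so $\theta_j\in\Theta_{n+1,j}$. Statements 1 and 2 now follow as in Step 2 above. For $\theta\in\Theta_{n+1,j}$, the left side is at most $b'(|U_n|)$, and therefore

$$
\sum_{t\in U_n}G_{t,j}(\theta)\le2b'(|U_n|). \tag{16}
$$

**Counting.** Use the notation of Lemma B.2, with $g_j=\theta_j^\top\phi$. Let $t\in I_j$ and $0<y\le1$, and put $i=\lceil ry/3\rceil-1$. By (11), or trivially if $i=0$, we have $|q_{t,j\pm i}-q_{t,j}|<yW_{t,j}$. Thus (2) gives

$$
|a_j-R_t(q_{t,j}\pm yW_{t,j})|\ge i\zeta\ge\zeta(ry/3-1).
$$

For $\Delta=\Delta_{t,j}(\theta^\top\phi)\in[-1,1]$, integration over $0<y<|\Delta|$ yields

$$
G_{t,j}(\theta)\ge\zeta\Big(\frac{r\Delta^2}6-|\Delta|\Big)\ge\zeta\Big(\frac{r\Delta^2}{12}-\frac3r\Big).
$$

Now let $n\in I_j$ and $\theta\in\Theta_{n,j}$. If no uncertified round precedes $n$, the sum in (12) is empty. Otherwise apply (16) at the last such round, and drop the nonnegative terms outside $I_j$. This proves (12) with $K=24b'(N)/(\zeta r)$. By Lemma B.2 and the choice of $\tau$,

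$$
N\le4E+\frac{b'(N)}{2\tau}=4E+\frac N2+\frac{h'}{2\tau^2}.
$$

Hence $N\le8E+h'/\tau^2$ for every horizon. Finally, (10) gives $1/\tau=O(d\kappa^2/\eta)$, and $h'=\tilde O(d)$. ∎

### B.5 Proof of Theorem 4.7

**The processes.** Let $p=d-1$. For $Z_n\in\mathbb R^p$, put $\nu_n=\sqrt{1+\|Z_n\|^2}$ and $X_n=(1,Z_n)/\nu_n$. Independently of the past and of $Z_n$, draw independent $B_n\sim\mathrm{Bernoulli}(2\alpha)$ and $\xi_n\sim\mathcal N(0,1)$. Set $Y_n=(\vartheta^\top Z_n+\xi_n)/\nu_n$ if $B_n=1$, and $Y_n=-\infty$ otherwise. With $\Phi$ the standard normal distribution function,

$$
\nu_n\hat\lambda_n(a)=\vartheta^\top Z_n+\Phi^{-1}\big(1-a/(2\alpha)\big).
$$

If $\|\vartheta\|\le1$, the model is exact on $[\alpha/2,\alpha]$, however the $Z_n$ are chosen. Moreover,

$$
\nu_n\hat\lambda_n(\alpha)=\vartheta^\top Z_n,\qquad \nu_n\hat\lambda_n(\alpha-\eta)\le\vartheta^\top Z_n+2\eta/\alpha, \tag{17}
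$$

because $\Phi^{-1}(\frac12+x)\le4x$ for $0\le x\le\frac14$.

Draw $\vartheta\sim\mathcal N(0,I/(100p))$, so that $\mathbb P(\|\vartheta\|>1)\le0.01$. Let the $Z_n$ be i.i.d. standard normal vectors, independent of $\vartheta$. Fix $n$, and let $H$ consist of the first $n-1$ observations and the method's random seed. Given $H$, we have $\vartheta\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are functions of those observations and

$$
\Sigma^{-1}=100pI+\sum_{t<n}B_tZ_tZ_t^\top .
$$

**An adversarial context that looks random.** Modify the process by using $Z_n'=\Sigma^{-1/2}(\vartheta-\mu)$ in round $n$. For fixed $\vartheta$ this is a function of the past, so (3) applies when $\|\vartheta\|\le1$. Since $\vartheta^\top Z_n'=\mu^\top Z_n'+Z_n'^\top\Sigma^{1/2}Z_n'$, the event

$$
\nu_n\lambda_n\ge\mu^\top Z_n+Z_n^\top\Sigma^{1/2}Z_n, \tag{18}
$$

with $Z_n'$ in place of $Z_n$ throughout, has probability at least $0.99\cdot0.9\ge0.89$.

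Under the prior, $Z_n'$ is standard normal and independent of $H$. Thus $(H,Z_n')$ and $(H,Z_n)$ have the same law. The event (18) depends only on this pair, so it also has probability at least $0.89$ in the original process.

In the original process, $(\vartheta-\mu)^\top Z_n$ is symmetric given $(H,Z_n)$. Consequently, with probability at least $0.445$,

$$
\nu_n\lambda_n\ge\vartheta^\top Z_n+Z_n^\top\Sigma^{1/2}Z_n .
$$

**The size of the excess.** Let $v=Z_n/\|Z_n\|$. Jensen's inequality gives $v^\top\Sigma^{1/2}v\ge(v^\top\Sigma^{-1}v)^{-1/2}$. Also $\mathbb E[v^\top\Sigma^{-1}v]\le100p+2\alpha n$, so $v^\top\Sigma^{-1}v\le100(100p+2\alpha n)$ with probability at least $0.99$. For an absolute constant $c_1>0$, we have $c_1p\le\|Z_n\|^2\le100p$ with probability at least $0.98$. Hence, with probability at least $0.41$,

$$
\nu_n\lambda_n\ge\vartheta^\top Z_n+\frac{c_1p}{10\sqrt{100p+2\alpha n}}\qquad\text{and}\qquad\nu_n\epsilon\le\frac{11\eta}\alpha .
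$$

For $n\le T=\lfloor c\alpha d^2/\eta^2\rfloor$ and $\eta\le c\alpha$, we have $(100p+2\alpha n)\eta^2/\alpha^2\le(100c^2+8c)p^2$. If $c$ is small enough, the excess above is at least $13\eta/\alpha$. By (17), the round is then loose.

We may assume $T\ge1$. The fraction of loose rounds among the first $T$ has mean at least $0.41$. It is therefore at least $0.1$ with probability at least $0.31/0.9>0.344$. Discarding the event $\|\vartheta\|>1$ leaves probability greater than $1/3$. Hence some fixed $\vartheta$ in the unit ball has the stated property. ∎

### B.6 Proof of Theorem 4.8

**The contexts.** Let $p=d-1$ and $T=\lfloor\exp(p/(256k^2))\rfloor$. There are unit vectors $z_1,\dots,z_T\in\mathbb R^p$ with $|z_i^\top z_n|\le1/(8k)$ for $i\ne n$. Indeed, for independent uniform vectors in $\{\pm p^{-1/2}\}^p$, Hoeffding's inequality bounds the probability of failure by $T(T-1)e^{-p/(128k^2)}<1$. Put $z_n=0$ for $n>T$, and $X_n=(1,z_n)/\sqrt2$.

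**The outcome laws.** List $\mathcal A$ as $\alpha_1>\dots>\alpha_k$, and set $\alpha_0=1$ and $\alpha_{k+1}=0$. Begin with the law that has mass $\alpha_{j-1}-\alpha_j$ at $(j-\frac12)/k$, for $1\le j\le k+1$. Choose $\omega>0$ smaller than all these masses and such that $Tk\omega\le0.01$.

For $|y|\le1/(4k)$, define $Q_y$ by moving mass $\omega$ from $(j-\frac12)/k$ to $j/k+y$, for every $j\le k$. Under $Q_y$, the probability of exceeding $\lambda$ equals $\alpha_j$ at $\lambda=j/k+y$, and is at least $\alpha_j+\omega$ for smaller $\lambda$. The oracle threshold of level $\alpha_j$ is therefore $j/k+y$. The total variation distance between $Q_y$ and $Q_0$ is at most $k\omega$.

**The processes.** Under $P_0$, the outcomes are i.i.d. with law $Q_0$. Under $P_i$, for $1\le i\le T$, they are independent. For $n\ne i$, $Y_n$ has law $Q_y$ with $y=2z_i^\top z_n$, while $Y_i$ has the law $Q_0$ shifted by $2$.

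Under $P_0$ we have $\hat\lambda_n(\alpha_j)=j/k$. Under $P_i$, for all $n$ and $j$,

$$
\hat\lambda_n(\alpha_j)=j/k+2z_i^\top z_n=\sqrt2\,(j/k,\,2z_i)^\top X_n .
$$

The parameter has norm at most $\sqrt{10}<4$. Thus the model is exact on $\mathcal A$ under all these processes.

Validity under $P_i$ gives $P_i(\lambda_i>2)\ge0.9$. The threshold $\lambda_i$ depends only on the seed and on $Y_1,\dots,Y_{i-1}$. Their joint laws under $P_i$ and $P_0$ differ by at most $Tk\omega\le0.01$ in total variation. Hence $P_0(\lambda_i\le2)\le0.11$ for every $i\le T$.

By Markov's inequality, with $P_0$-probability at least $0.78$, at least half of the first $T$ thresholds exceed $2$. Since $Q_0$ is supported in $(-\infty,3/2]$, each such round has $R_i(\lambda_i-\frac12)=0$. By (2), it is $(\eta,\epsilon)$-loose for all $\eta\le\alpha/2$ and $\epsilon\le1/2$. ∎
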